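# HOW FAR SLATER'S CONDITION CAN BE WEAKENED IN REGULARIZED CONTINUOUS LINEARIZATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized continuous linearization method of order $n$ is studied on convex problems in which Slater's condition is replaced by a Hölder condition with exponent $\nu$. For power-law parameters and constant coefficients satisfying a stability condition, the exact range of $\nu$ that guarantees convergence to the normal solution is found for every $n$. All orders $n\ge2$ have the same threshold, and it contains a restriction on the step that is absent for $n=1$. For $n\ge3$ this restriction is shown to be necessary by a problem in $\mathbb R^6$ with exact data, a linear objective function and one quadratic constraint over a convex set.

**Keywords:** Continuous linearization method, regularization, Slater's condition, counterexample.

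## 1. INTRODUCTION

We deal with the problem

$$J(u)\to\inf,\qquad u\in U=\{u\in U_0:\ g_i(u)\le0,\ i=1,\dots,m\}.\tag{1}$$

Here $U_0$ is a closed convex subset of a real Hilbert space $H$, and $J,g_i$ are convex on $H$ with $L$-Lipschitz gradients. The solution set $U_*$ is assumed nonempty. We write $J_*$ for the optimal value, $u_*$ for the normal (least-norm) solution, and $g^+=\max\{0,g_1,\dots,g_m\}$. The available data satisfy

$$\begin{gathered}|g_i(u,t)-g_i(u)|\le\delta(t)(1+\|u\|^2),\\ \|J'(u,t)-J'(u)\|,\ \|g_i'(u,t)-g_i'(u)\|\le\delta(t)(1+\|u\|).\end{gathered}\tag{2}$$

Put $D_tu=\sum_{j=1}^n\beta_j(t)u^{(j)}$, where $\beta_1\equiv1$. The method of order $n$ is

$$u+D_tu=P_{U(u,t)}\big[u-\gamma(t)(J'(u,t)+\alpha(t)u)\big],\tag{3}$$

$$U(u,t)=\{z\in U_0:\ g_i(u,t)+\langle g_i'(u,t),z-u\rangle\le\theta(t)(1+\|u\|^2),\ i=1,\dots,m\},\tag{4}$$

where $P$ denotes projection. A *trajectory* is a solution of (3) on $[0,\infty)$, with any initial values.

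Vasiljev, Nedić and Jaćimović [8] proved that for $n=4$ the trajectories converge to $u_*$; see [6], [7] for earlier versions of the method. Their proof uses Slater's condition to bound the Lagrange multipliers. We ask how far this condition can be weakened.

For $0<\nu<1$, let $\mathcal P_\nu$ be the class of problems (1) for which there is a constant $C$ with

$$J_*\le J(u)+C\,(g^+(u))^\nu,\qquad u\in U_0,\quad\|u-u_*\|\le1.\tag{5}$$

This is a local form of a condition from the theory of penalty methods [5]. A problem satisfying Slater's condition belongs to every $\mathcal P_\nu$. By the Łojasiewicz inequality [1], a finite-dimensional problem with semialgebraic data belongs to some $\mathcal P_\nu$.

Take, as in the example in [8],

$$\alpha=(1+t)^{-\bar\alpha},\quad\gamma=(1+t)^{-\bar\gamma},\quad\theta=(1+t)^{-\bar\theta},\qquad\bar\alpha,\bar\gamma,\bar\theta>0,\quad\bar\alpha+\bar\gamma\le1.\tag{6}$$

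Let the $\beta_j$ be constant and satisfy the stability condition (9) below, and let the errors satisfy (10). We prove that the method converges on all of $\mathcal P_\nu$ if and only if

$$\nu>\frac{\bar\alpha}{\bar\theta}\quad(n=1),\qquad\qquad\nu>\max\Big\{\frac{\bar\alpha}{\bar\theta},\frac{\bar\alpha}{\bar\alpha+\bar\gamma}\Big\}\quad(n\ge2).\tag{7}$$

The main work is to show that the last term is necessary. A method of higher order can sustain an oscillation that violates the constraints, and the resulting decrease of $J$ can outweigh the Tikhonov term.

For $n=1$ we use the known exponential damping of constraint violations, described by Muehlebach and Jordan [4]. Their inertial methods constrain the velocity rather than $D_tu$, and our counterexamples do not concern them. Hölder conditions are also used for penalty-type dynamics in bilevel optimization [2]. Rotating counterexamples built from the convex hull of an orbit were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [3]. We know of no earlier necessary and sufficient condition for (3) on problems without multipliers.

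## 2. THE CONDITIONS FOR CONVERGENCE

The following assumptions hold throughout the paper. The functions $\alpha,\gamma,\beta_j$ are $C^1$, $\theta$ is continuous, $\alpha,\gamma,\theta,\beta_n$ are positive, and

$$\alpha+\gamma+\theta\to0,\qquad\int_0^\infty\alpha\gamma\,dt=\infty,\qquad\int_0^\infty|\beta_j'|\,dt<\infty.\tag{8}$$

With $\beta_{j\infty}=\lim\beta_j(t)$, the polynomial $D(p)=\sum_{j=1}^n\beta_{j\infty}p^j$ satisfies

$$1+D\ \text{ is Hurwitz},\qquad|D(i\omega)|^2+\operatorname{Re}D(i\omega)=\sum_{j=1}^nc_j\omega^{2j}\ \text{ with all }c_j>0.\tag{9}$$

For $n=4$, omitting the index $\infty$, condition (9) with positive coefficients reads

$$\beta_2<1,\qquad\beta_2^2+\beta_4>2\beta_3,\qquad\beta_3^2>2\beta_2\beta_4,\qquad\beta_2\beta_3>\beta_4+\beta_3^2.$$

These inequalities follow from conditions (11) of [8]. Condition (9) can be met for every $n$, since it survives the addition of $\varepsilon p^{n+1}$ to $D$ for small $\varepsilon>0$.

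We write $\sigma=\alpha\gamma$ and $q=\nu/(1-\nu)$. The letters $C,\kappa$ denote positive constants that may change from line to line.

**Theorem 1.** Suppose that

1) problem (1) belongs to $\mathcal P_\nu$;

2) the data satisfy (2), where

$$(3+2\|u_*\|)\,\delta(t)\le\theta(t),\qquad t\ge0;\tag{10}$$

3) the parameters satisfy

$$\begin{aligned}&(\theta+\alpha\gamma)^\nu=o(\alpha)&&\text{if }n\ge2,\\&\theta^\nu=o(\alpha),\quad\alpha'=o(\alpha),\quad\gamma'=o(\gamma)&&\text{if }n=1.\end{aligned}\tag{11}$$

Then every trajectory satisfies

$$\lim_{t\to\infty}\Big(\|u(t)-u_*\|+\sum_{j=1}^n\|u^{(j)}(t)\|\Big)=0.\tag{12}$$

For fixed initial values, the convergence is uniform over the data in (2).

As in [8], the existence of trajectories for inexact data is not asserted. For the parameters (6), condition (11) is exactly (7).

**Proof.** Put $\bar J=J-J_*$ and fix $0<\varepsilon\le1/6$. We first find $M$ such that, with $\Lambda=M\alpha^{1-1/\nu}$,

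$$\tfrac12|\bar J(z)|\le\bar J(z)+\alpha\langle u_*,z-u_*\rangle+\Lambda g^+(z)+\varepsilon\alpha(1+\|z-u_*\|)\tag{13}$$

for all $z\in U_0$ and all small $\alpha$. For $z\in U_0$ with $\|z-u_*\|\le1$, and suitable $M_1,M_2$,

$$-\bar J(z)\le M_1\alpha^{1-1/\nu}g^+(z)+\frac{\varepsilon\alpha}3,\qquad-\langle u_*,z-u_*\rangle\le M_2\big(\max\{\bar J(z),0\}+g^+(z)\big)+\frac\varepsilon2.$$

The first inequality follows from (5) and Young's inequality. If the second failed for every $M_2$, weak compactness would give $z\in U_*$ with $\langle u_*,z-u_*\rangle\le-\varepsilon/2$, which is impossible for the normal solution.

Each inequality has the form $F(z)\ge-\kappa$, with $F$ convex and $F(u_*)=0$. Hence $F(z)\ge-\kappa(1+\|z-u_*\|)$ on all of $U_0$. In the first inequality we may replace $-\bar J$ by $\max\{-\bar J,0\}$. Adding the two with weights $3/2$ and $\alpha$ gives (13) once $\alpha M_2\le1/2$.

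Now put $\bar u=u-u_*$, $d=D_tu$, $z=u+d$ and $E=1+\|\bar u\|^2$. Convexity, (2) and (10) give $u_*\in U(u,t)$. Therefore

$$\|z-u_*\|\le\|\bar u\|+C\gamma(1+\|\bar u\|)\tag{14}$$

and $\langle d+\gamma J'(u,t)+\sigma u,d+\bar u\rangle\le0$. Since $\delta=o(\alpha)$ and $\sigma|\langle\bar u,d\rangle|\le\sigma^{3/2}\|\bar u\|^2+\sigma^{1/2}\|d\|^2$, we obtain

$$\langle d,d+\bar u\rangle+\gamma\langle J'(u)+\alpha u_*,d+\bar u\rangle+\sigma\|\bar u\|^2\le o(1)\|d\|^2+o(\sigma)E.\tag{15}$$

*The case $n\ge2$.* Convexity, the Lipschitz condition and $z\in U(u,t)$ give

$$\langle J'(u),d+\bar u\rangle\ge\bar J(z)-\tfrac L2\|d\|^2,\qquad g^+(z)\le C(\theta E+\|d\|^2).$$

By (11), $\gamma\Lambda\to0$ and $\theta\Lambda=o(\alpha)$. So (13) and (15) imply, for large $t$,

$$\langle d,d+\bar u\rangle+\sigma\|\bar u\|^2\le o(1)\|d\|^2+3\varepsilon\sigma E.\tag{16}$$

For constant coefficients $\beta$, integration by parts gives

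$$\langle d,d+\bar u\rangle=\frac d{dt}V_\beta+\sum_{j=1}^nc_j(\beta)\|u^{(j)}\|^2,\qquad V_\beta=\sum_{0\le i,k<n}v_{ik}(\beta)\langle\bar u^{(i)},\bar u^{(k)}\rangle,\tag{17}$$

where the symmetric matrix $(v_{ik})$ is polynomial in $\beta$. For $n=4$ this is identity (26) of [8]. In general, $\langle\bar u^{(i)},\bar u^{(k)}\rangle$ is a total derivative if $i+k$ is odd. If $i+k$ is even, it differs by a total derivative from $(-1)^{(k-i)/2}\|\bar u^{((i+k)/2)}\|^2$.

Take the limiting coefficients and integrate (17) along a nonzero scalar solution of $\bar u+D(d/dt)\bar u=0$. The left side vanishes and the solution decays, so the initial value of $V_\beta$ is positive. Thus $(v_{ik})$ is positive definite near the limiting coefficients.

For $V=V_{\beta(t)}$ and large $t$, (16) and (17) now yield

$$V'\le-\Big(\kappa\sigma-C\sum_j|\beta_j'|\Big)V+3\varepsilon\sigma,$$

with $\kappa,C$ independent of $\varepsilon$. By (8) and Gronwall's inequality, $\limsup V\le C\varepsilon$. Hence $V\to0$.

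*The case $n=1$.* Here $d=u'$. Write $\bar J=\bar J(u(t))$ and $G=g^+(u(t))$. From (15), and from (2), (4), (14), we get almost everywhere for large $t$

$$\tfrac12(\|\bar u\|^2)'+\gamma\Big(\frac{d\bar J}{dt}+\bar J\Big)+\sigma\langle u_*,\bar u\rangle+\sigma\|\bar u\|^2\le o(\sigma)E,\qquad G'+G\le C\theta E.$$

Since $u+u'\in U_0$, the point $u(t)+e^{-t}(u_*-u(0))$ lies in $U_0$. So (13) holds at $u(t)$ with an additional error $C\Lambda e^{-t}E=o(\alpha)E$.

Put $V=\frac12\|\bar u\|^2+\gamma(\bar J+2\Lambda G)$. Using $\gamma'=o(\gamma)$, $\Lambda'=o(\Lambda)$ and $\theta\Lambda=o(\alpha)$, we find for large $t$

$$\begin{aligned}V'&\le-\gamma\big(\bar J-\tfrac14|\bar J|+\tfrac32\Lambda G+\alpha\langle u_*,\bar u\rangle\big)-\sigma\|\bar u\|^2+o(\sigma)E\\&\le-\tfrac\gamma4(|\bar J|+2\Lambda G)-\sigma\|\bar u\|^2+3\varepsilon\sigma E\ \le\ -\sigma V+3\varepsilon\sigma.\end{aligned}$$

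Thus $\limsup V\le3\varepsilon$. Since $V\ge\frac12\|\bar u\|^2-\gamma\|J'(u_*)\|\,\|\bar u\|$ and $\varepsilon$ is arbitrary, $\bar u\to0$.

In both cases (14) gives $d\to0$, and so $u^{(n)}\to0$. Inequality (14) also bounds $u,\dots,u^{(n-1)}$ on bounded intervals independently of the data. All the other estimates are independent of the data as well, which proves uniformity. ∎

## 3. THE COUNTEREXAMPLES

In this section the data are exact. We shall use two standard facts.

First, by (9), the equation $f+D_tf=0$ is exponentially stable. Hence $f+D_tf\to0$ implies $f,\dots,f^{(n-1)}\to0$.

Second, if closed bounded subsets of $U_0$ are compact, a solution of (3) on $[T,\infty)$ extends backwards to a trajectory. Indeed, $u_*$ satisfies the inequalities in (4) strictly, so the right side of (3) is continuous in $(t,u)$. It takes values in $U_0$ and grows at most linearly by (14). Variation of constants and Schauder's theorem then give the extension.

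We begin with the restriction on $\theta$, which is common to all orders.

**Theorem 2.** Let $n\ge1$, let $\theta\in C^1$ be nonincreasing, and suppose that $\liminf\theta^\nu/\alpha>0$. Then there is a problem of class $\mathcal P_\nu$ in $\mathbb R^3$ for which no trajectory converges to $u_*$.

**Proof.** For $u=(s,x,y)$ take

$$J=-y,\qquad g_1=s,\qquad U_0=\{s\ge0,\ 0\le x\le1,\ 0\le y\le s^\nu x^{1-\nu}\}.$$

Then (5) holds and $u_*=0$. Suppose that $u(t)\to0$. By (14), $z=u+d\to0$, so $u',\dots,u^{(n-1)}\to0$ as well. For large $t$ we have $z_s\le2\theta$, and therefore $z_y=o(\theta^\nu)$.

Testing the projection with the point $\hat z=(\theta,1,\theta^\nu)\in U(u,t)$ gives, for large $t$,

$$\langle d,d+u\rangle-\langle d,\hat z\rangle\le\gamma(z_y-\theta^\nu)+o(\sigma)\le-\kappa\sigma.$$

The integral of the first term over $[0,t]$ is bounded below by (17). The integral of the second is bounded after one integration by parts, since each $\beta_j\hat z$ has bounded variation. This contradicts $\int\sigma\,dt=\infty$. ∎

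The remaining restriction in (11) for $n\ge2$ is equivalent to $\gamma^q=o(\alpha)$. We now assume instead that

$$\alpha=O(\gamma^q),\qquad\theta=o(\gamma^{1+q}),\qquad\gamma'=o(\gamma^2).\tag{18}$$

For parameters satisfying conditions (10) of [8], the first relation implies the other two.

**Theorem 3.** Let $n\ge3$ and suppose that (18) holds. Then there is a problem of class $\mathcal P_\nu$ in $\mathbb R^6$, with linear $J$ and one quadratic constraint, for which some trajectory converges to a solution different from $u_*$.

If $n=4$ and $2\beta_{4\infty}\le\beta_{3\infty}^2$, then for each large $T$ this happens for a nonempty open set of values $(u,u',u'',u''')(T)$.

The last assertion applies, for example, to $(\beta_2,\beta_3,\beta_4)=(\frac12,\frac1{10},\frac1{200})$, which satisfies all the conditions on the coefficients in [8].

**Proof.** *Step 1: a rotating solution.* Since $1+D$ is Hurwitz, the argument of $1+D(i\omega)$ increases from $0$ to $n\pi/2>\pi$, with positive derivative $\operatorname{Re}\,[D'/(1+D)](i\omega)$. So $D$ takes some value $-k_*<-1$ on the imaginary axis. Let $\omega>0$ be the largest number with $D(i\omega)=-k_*$. Then $\operatorname{Re}D'(i\omega)<0$.

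For small $c\ge0$ put

$$h(k)=k-\tfrac12-\tfrac c2(k-1)^2,\qquad\mu=\frac{h(k_*)}{h'(k_*)}>0,\qquad\eta_*=\frac{k_*}{h'(k_*)}>0.$$

For a complex function $W$, and $k$ near $k_*$, consider

$$D(d/dt)W+kW=0,\qquad h(k)|W|^2=1.\tag{19}$$

This has the solution $W_*e^{i\omega t}$, where $W_*=h(k_*)^{-1/2}$. Substituting $W=W_*e^{i\omega t}(1+\chi)$ and linearizing gives

$$[D(d/dt+i\omega)+k_*]\chi=\mu(\chi+\bar\chi).$$

The characteristic polynomial is

$$\Delta=P_+P_--\mu(P_++P_-),\qquad P_\pm(p)=D(p\pm i\omega)+k_*.$$

The root $p=0$ corresponds to the rotations $W\mapsto e^{i\phi}W$. It is simple, because $\Delta'(0)=-2\mu\operatorname{Re}D'(i\omega)\ne0$.

By the choice of $\omega$, the polynomials $P_\pm$ have no common nonzero imaginary root. So at a nonzero imaginary root of $\Delta$ neither vanishes, and

$$1/P_++1/P_-=1/\mu.\tag{20}$$

On the imaginary axis, the imaginary part of the left side is a rational function with a pole at $0$. It therefore has finitely many zeros, and (20) is possible for only finitely many $\mu$. Since $d\mu/dc=k_*(k_*-1)/2>0$ at $c=0$, we can fix $c$ so that $\Delta(p)/p$ has no imaginary roots. After factoring out rotations, the rotating solution is then a hyperbolic equilibrium of (19).

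*Step 2: the problem.* Put $r=2/\nu>2$. Let $K\subset\mathbb R^4$ be the convex hull of the origin and the curve $(a^r,1,a^2,a)$, $0\le a\le1$. For $u=(w,s,x,y,v)\in\mathbb C\times\mathbb R^4$ set

$$\begin{gathered}J=-Ay,\qquad g_1=s+\tfrac12|w|^2,\\U_0=\{u:\ (s_0,x,y,v)\in K\text{ for some }s_0\le s-\tfrac c2|w|^2\}.\end{gathered}\tag{21}$$

By (18), we can choose $A>0$ so that, for large $t$,

$$A(1-\nu)\big(\nu A\gamma/(2\eta_*)\big)^q\ge4\alpha.\tag{22}$$

The set $U_0$ is closed and convex. On it $0\le s_0\le g_1$ and $y\le s_0^\nu$. Hence

$$U=U_*=\{(0,0,x,0,0):0\le x\le1\},\qquad u_*=0,$$

and (5) holds. We shall construct a trajectory tending to $(0,0,1,0,0)$.

*Step 3: the projection.* We seek the right side of (3) in the form

$$z=\big((1-k)w,\ a^r+\tfrac c2(k-1)^2|w|^2,\ 1,\ a^2,\ a\big),\qquad0<a<1.$$

Define

$$\eta=\frac{k-\sigma+z_s-(1-\sigma)s}{h'(k)},\qquad\lambda=k-\sigma+c\eta(k-1).$$

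Direct substitution gives

$$(1-\sigma)u-\gamma J'-\lambda g_1'(u)-z=(c\eta z_w,-\eta,N_x,N_y,N_v)=:N,$$

where

$$N_x=(1-\sigma)x-1,\qquad N_y=A\gamma+(1-\sigma)y-a^2,\qquad N_v=(1-\sigma)v-a.$$

Put $f(\tilde a)=-\eta\tilde a^r+N_y\tilde a^2+N_v\tilde a$. Then $z$ is the required projection if

$$h(k)|w|^2=a^r-\theta(1+\|u\|^2),\qquad f'(a)=0,\tag{23}$$

$$\lambda,\eta\ge0,\qquad f(a)=\max_{[0,1]}f,\qquad f(a)+N_x\ge0.\tag{24}$$

Indeed, the first equation says that the linearized constraint is active at $z$, and (24) implies that $z$ maximizes $\langle N,\cdot\rangle$ on $U_0$.

For $v>0$, introduce new coordinates for the state $(u,\dots,u^{(n-1)})$ by

$$w^{(j)}=v^{r/2}W_j,\quad s^{(j)}=S_j,\quad(x-1)^{(j)}=v^rX_j,\quad(y-v^2)^{(j)}=\gamma Y_j\qquad(0\le j<n),$$

$$v^{(j)}=\gamma vQ_j\quad(1\le j<n),\qquad\eta_*v^{r-2}=\nu A\gamma(1+\zeta).$$

We work in a small fixed neighbourhood $\mathcal O$ of the circle on which $W_j=(i\omega)^jW_*e^{i\phi}$ and the other coordinates vanish. In $\mathcal O$ we have $v^2\asymp\gamma^q$ and $v^r\asymp\gamma^{1+q}$. All terms $o(1)$ below are uniform in $\mathcal O$ as $t\to\infty$.

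Write $a=v(1+\gamma b)$. Then $N_v=-\gamma v(b+\alpha)$ and

$$N_y/\gamma=A+(1-\sigma)Y_0-v^2(\alpha+2b+\gamma b^2).$$

Equations (23) become

$$\begin{aligned}h(k)|W_0|^2&=(1+\gamma b)^r-\theta v^{-r}(1+\|u\|^2),\\b+\alpha&=2(1+\gamma b)N_y/\gamma-2A(1+\zeta)(1+\gamma b)^{r-1}\eta/\eta_*.\end{aligned}$$

They depend smoothly on $\alpha,\gamma,v^2,v^r$ and $\theta v^{-r}(1+\|u\|^2)$, all of which are $o(1)$. When these quantities vanish, the Jacobian in $(k,b)$ is triangular and invertible. The implicit function theorem gives a continuous solution near $(k_*,0)$, with

$$h(k)|W_0|^2=1+o(1),\qquad b=2(A+Y_0)-2A(1+\zeta)\frac{k-S_0}{\eta_*h'(k)}+o(1).\tag{25}$$

We check (24) for small $\mathcal O$ and large $t$. Both $\lambda$ and $\eta$ are close to $\eta_*>0$. The three coefficients of the function $\tau\mapsto f(a\tau)/(\gamma a^2)$ are close to those of $A(\tau^2-\nu\tau^r)$. The latter has a unique maximum on $[0,\infty)$, at $\tau=1$; this maximum is nondegenerate and equals $A(1-\nu)$. Since $f'(a)=0$, the point $a$ maximizes $f$.

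Moreover, $N_x=-\sigma+(1-\sigma)v^rX_0$, where $v^r\asymp\gamma v^2$ and $X_0$ is small. So (22) gives

$$f(a)+N_x\ge\gamma\big(\tfrac14A(1-\nu)v^2-\alpha\big)\ge0.$$

Thus $z$ is the projection throughout $\mathcal O$.

*Step 4: a solution that stays in $\mathcal O$.* Equation (3) now reads

$$D_tw=-kw,\quad s+D_ts=z_s,\quad x+D_tx=1,\quad y+D_ty=a^2,\quad D_tv=\gamma vb.$$

The scale factors $v$ and $\gamma$ have logarithmic derivatives $o(1)$. Also $z_s=o(1)$ and $a^2-(1+D_t)v^2=O(\gamma v^2)=o(\gamma)$. Consequently, up to terms $o(1)$, the new coordinates obey the first-order systems corresponding to (19) and to

$$(1+D)S=(1+D)X=(1+D)Y=0,\qquad\sum_{j=1}^n\beta_{j\infty}Q_1^{(j-1)}=b,$$

where $D=D(d/dt)$. In addition, (18) gives

$$\zeta'=\gamma(1+\zeta)\big((r-2)Q_1+o(1)\big).$$

The exact system is invariant under rotations of $w$. We factor them out by replacing $W_j$ with $W_je^{-i\arg W_0}$; the argument is recovered by integration. We also replace $Q_1$ with $Q_1+2A\zeta$. Since $\zeta'=o(1)$, this changes the right side $b$ to $b+2A\zeta$. By (25), the linear part of the latter involves only $W_0,S_0,Y_0$.

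Let $\xi$ collect the deviations from equilibrium of all the coordinates except $\zeta$. We have obtained

$$\xi'=B\xi+R_1,\qquad\zeta'=\gamma(-\kappa\zeta+\ell(\xi)+R_2),\qquad|R_i|\le C(|\xi|+|\zeta|)^2+o(1),$$

where $\kappa=2A(r-2)$, $\ell$ is linear and the $R_i$ are continuous. The matrix $B$ is block triangular. Its eigenvalues are roots of $\Delta(p)/p$, $1+D(p)$ and $D(p)/p$. By Step 1 and (9), none is imaginary.

Let $\Gamma$ be the exponentially decaying Green function of $\xi'=B\xi$. On continuous functions satisfying $|\xi|+|\zeta|\le\varepsilon$ on $[T,\infty)$, define

$$\hat\xi(t)=\int_T^\infty\Gamma(t-\tau)R_1\,d\tau,\qquad\hat\zeta(t)=\int_T^t\gamma(\tau)e^{-\kappa\int_\tau^t\gamma}\big(\ell(\hat\xi)+R_2\big)\,d\tau.$$

For small $\varepsilon$ and then large $T$, we have $|\hat\xi|+|\hat\zeta|\le C\varepsilon^2+o(1)\le\varepsilon/2$. The map is continuous for locally uniform convergence, and its image is equicontinuous. The Schauder–Tychonoff theorem gives a fixed point.

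The corresponding solution of (3) stays in $\mathcal O$. Hence $w,y,v,z_s\to0$ and $x\to1$, and therefore also $s\to0$. Extending it backwards proves the first assertion.

If $B$ is Hurwitz, the same formulas with initial terms added hold for every solution as long as $|\xi|+|\zeta|\le\varepsilon$. The initial terms are at most $C(|\xi(T)|+|\zeta(T)|)$. So every solution that starts sufficiently near the circle at time $T$ stays in $\mathcal O$.

*Step 5: stability for $n=4$.* Omit the index $\infty$ and let $b_0=\beta_4/\beta_3^2\le1/2$. Take $c=0$, so that $\mu=k_*-1/2$. The cubic $D(p)/p$ is Hurwitz because $\beta_2\beta_3>\beta_4$. It remains to show that $\Delta(p)/p$ is Hurwitz.

Here $\omega^2=1/\beta_3$, $k_*=\beta_2/\beta_3-b_0$, and

$$D(p)+k_*=(1+\beta_3p^2)\big(k_*+p+(\beta_4/\beta_3)p^2\big).$$

Regard $\mu$ as a parameter. At $\mu=0$, the polynomial $\Delta(p)/p$ has four roots in the left half-plane and the simple roots $0,\pm2i\omega$. For small $\mu>0$ the real parts of the latter are, to first order, $2\mu\operatorname{Re}(1/D'(i\omega))$ and $\mu\operatorname{Re}(1/D'(i\omega))$, which are negative. It therefore suffices to exclude (20) on the imaginary axis for $0<\mu\le k_*-1/2$.

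We have $D(i\omega\tau)+k_*=(1-\tau^2)Z(\tau)$, where $Z(\tau)=k_*-b_0\tau^2+i\omega\tau$. The inequality $\beta_3^2>2\beta_2\beta_4$ gives $\omega^2>2k_*b_0$, so $|Z|$ increases from $k_*$ on $[0,\infty)$.

By symmetry, consider $p=i\omega(\tau+1)$ with $\tau>-1$, and put $\tau_1=\tau+2$. The imaginary part of (20) is

$$\frac\tau{(1-\tau^2)|Z(\tau)|^2}=\frac{\tau_1}{(\tau_1^2-1)|Z(\tau_1)|^2}.$$

This forces $0<\tau<1$, and then $\tau\tau_1\le1$ by the monotonicity of $|Z|$. Hence $\tau_1(1-\tau^2)=2+\tau(1-\tau\tau_1)\ge2$. The real part of (20) becomes

$$\frac1\mu=\frac{2(k_*+b_0\tau\tau_1)}{\tau_1(1-\tau^2)|Z(\tau)|^2}\le\frac{k_*+b_0}{k_*^2}.$$

Thus $\mu>k_*-b_0\ge k_*-1/2$, as required. ∎

For $n=2$, equation (19) has no rotating solution. We use instead three motions of varying speed in an infinite-dimensional space.

**Theorem 4.** Let $n=2$, let $\beta_2=\beta$ be constant, and suppose that the parameters (6) satisfy (18). Then there is a problem of class $\mathcal P_\nu$ in a separable Hilbert space, with linear $J$, compact $U_0$ and three quadratic constraints, for which some trajectory converges to a solution different from $u_*$.

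**Proof.** *Step 1: three curves.* Translates of a normalized Gaussian give a smooth curve $\mathbf e:\mathbb R\to L^2(\mathbb R)$ with $\langle\mathbf e(a),\mathbf e(b)\rangle=R(a-b)$, where $R(a)=\exp(-a^2/2)$. For $j=1,2,3$ and a large constant $\Omega$, put

$$h_j(t)=\mathbf e(\Omega\psi_j(t)),\qquad\psi_j'(t)=\exp\sin(4t/\beta+2\pi j/3).$$

Write $D=D_t$ and $C_j(t,\tau)=\langle h_j(t),(h_j+Dh_j)(\tau)\rangle$. Then

$$K_j(\tau):=-C_j(\tau,\tau)=\beta\Omega^2\psi_j'(\tau)^2-1.$$

For fixed $t$, the function $f_j(\tau)=C_j(t,\tau)+K_j(\tau)$ equals

$$R-1+\Omega(\psi_j'+\beta\psi_j'')R'+\beta\Omega^2\psi_j'^2(1+R''),$$

where $\psi_j',\psi_j''$ are evaluated at $\tau$, and $R,R',R''$ at $\Omega(\psi_j(\tau)-\psi_j(t))$.

Since $1+R''(a)\ge\min\{1,a^2\}$, the last term is at least $\kappa\Omega^2\min\{1,\Omega^2(\tau-t)^2\}$. It vanishes with its derivative at $\tau=t$. The remaining terms are $O(\Omega)$ and have second derivative $O(\Omega^3)$. Also

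$$f_j(t)=0,\qquad f_j'(t)=-\Omega^2\psi_j'(t)^2\big(1+4\cos(4t/\beta+2\pi j/3)\big).$$

One of these three cosines is at most $-1/2$, and one is at least $1/2$. For large $\Omega$ we thus have, uniformly in $t$,

$$\begin{gathered}\min_jf_j'(t)\le-1,\qquad\max_jf_j'(t)\ge1,\\f_j(\tau)\ge f_j'(t)(\tau-t)+(\tau-t)^2\quad\text{if }|\tau-t|\le1/\Omega,\\f_j(\tau)\ge1\quad\text{if }|\tau-t|\ge1/\Omega.\end{gathered}\tag{26}$$

Define

$$\Psi_j(\tau,\varrho)=\varrho\,C_j(t,\tau)+\varrho^2\big(K_j(\tau)+\tfrac12\big)+\tfrac12-\varrho^{2\nu},$$

so that $\Psi_j(\tau,1)=f_j(\tau)$. As $\Omega\to\infty$, we have $K_j\to\infty$, and $C_j\to0$ uniformly for $|\tau-t|\ge1$. Fix $\Omega$ so that (26) holds, $K_j\ge1$, and

$$\Psi_j(\tau,\varrho)\ge\tfrac14(1+\varrho^2),\qquad|\tau-t|\ge1,\quad\varrho\ge0.\tag{27}$$

*Step 2: the trajectory and the problem.* Let $u=(w_1,w_2,w_3,s_1,s_2,s_3,x,y)\in L^2(\mathbb R)^3\times\mathbb R^5$, and set

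$$J=-y,\qquad g_j=s_j+\tfrac12\|w_j\|^2.$$

We shall choose $A\ge8$ large and then $T$ large. Below, $o(1)$ refers to $T\to\infty$, uniformly in $t,\tau\ge T$. For $t\ge T$ put

$$\rho=\gamma^{(1+q)/2},\qquad w_j=\rho h_j,\qquad x=1,\qquad y=A\gamma^q=A\rho^{2\nu}.$$

Define $s_j$ by zero initial values at $T$ and

$$s_j+Ds_j=\tfrac12\|w_j\|^2-\langle w_j,w_j+Dw_j\rangle+\theta(1+\|u\|^2).\tag{28}$$

While all $|s_j|\le1$, the right side is $O(\rho^2)$. By exponential stability, for large $T$ the solution exists on $[T,\infty)$, and $s_j,s_j',s_j''=O(\rho^2)$.

Put $z=u+Du$. Equation (28) says that all three linearized constraints are active at $z$. Moreover,

$$z_{s_j}=\rho^2\big(K_j+\tfrac12+o(1)\big)\ge\rho^2,\qquad0<z_y\le2A\rho^{2\nu}.$$

Both $u(t)$ and $z(t)$ converge in norm to the unit vector $e_x$ of the $x$-axis.

Let $U_0$ be the closed convex hull of $0$ and $\{z(\tau):\tau\ge T\}$. It is compact, and on it $s_j\ge0$ and $0\le y\le2As_1^\nu$. Hence $U=U_*=[0,e_x]$, $u_*=0$, and (5) holds.

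*Step 3: verification of (3).* Fix $t\ge T$ and put $\varrho=\rho(\tau)/\rho(t)$. Define

$$N_j=Du+\sigma u+\gamma J'+Ag_j'(u)\quad\text{at time }t,\qquad F_j(\tau)=\frac{\langle N_j,z(\tau)-z(t)\rangle}{A\rho(t)^2}.$$

Up to errors $o(1)(1+\varrho^2)$, the contributions to $F_j$ are as follows.

- By (28), the term $Ag_j'$ contributes $\varrho\,C_j+\varrho^2(K_j+\frac12)-\frac12$.
- The term $\gamma J'$ contributes $1-\varrho^{2\nu}$.
- The $w$-components of $Du+\sigma u$ contribute at most $C(1+\varrho^2)/A$ in absolute value, with $C$ independent of $A$ and $T$.
- Its other components contribute only to the error, since $Ds_j+\sigma s_j=O(\rho^2)$, $Dy+\sigma y=o(\gamma)$, and $z_x$ is constant.

Therefore

$$|F_j(\tau)-\Psi_j(\tau,\varrho)|\le(C/A+o(1))(1+\varrho^2).$$

For $|\tau-t|\le1$ these estimates also hold for two derivatives in $\tau$. This is because the parameters are powers of $1+t$, while $u,u',u''$ and all derivatives of $h_j$ are bounded. On that interval $\varrho=1+o(1)$ in $C^2$.

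We can thus choose $A$ and $T$ so that $\|F_j-f_j\|_{C^2}\le1/8$ for $|\tau-t|\le1$ and, by (27), $F_j\ge1/8$ for $|\tau-t|\ge1$. By (26), the numbers $F_j'(t)$ take both signs, $F_j(\tau)\ge F_j'(t)(\tau-t)$ for $|\tau-t|\le1/\Omega$, and $F_j(\tau)>0$ otherwise.

Choose convex weights $\pi_j$ with $\sum\pi_jF_j'(t)=0$, and put $N=\sum\pi_jN_j$. Then $\langle N,z(\tau)-z(t)\rangle\ge0$ for all $\tau\ge T$. Letting $\tau\to\infty$ and using $\langle N,e_x\rangle=\sigma\le\rho^2$, we also get

$$\langle N,0-z(t)\rangle\ge A\rho^2/8-\sigma\ge0.$$

Hence $\langle N,\tilde z-z(t)\rangle\ge0$ for all $\tilde z\in U_0$. If $\tilde z\in U(u,t)$, then $\langle g_j'(u),\tilde z-z(t)\rangle\le0$, because the constraints are active at $z(t)$. It follows that

$$\langle Du+\gamma J'+\sigma u,\tilde z-z(t)\rangle\ge0,\qquad\tilde z\in U(u,t).$$

This is (3). Extending $u$ backwards gives a trajectory that tends to $e_x\ne u_*$. ∎

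**Theorem 5.** Let the parameters be given by (6), with $\beta_2$ constant if $n=2$. Then (12) holds for all problems in $\mathcal P_\nu$, all data satisfying (2) and (10), and all trajectories, if and only if (7) holds.

**Proof.** Sufficiency is Theorem 1. If $\nu\le\bar\alpha/\bar\theta$, Theorem 2 applies. If $n\ge2$ and $\bar\alpha/\bar\theta<\nu\le\bar\alpha/(\bar\alpha+\bar\gamma)$, then $\alpha\le\gamma^q$ and $\theta=o(\alpha^{1/\nu})=o(\gamma^{1+q})$. Since $\bar\gamma<1$, condition (18) holds, and Theorem 3 or Theorem 4 applies. ∎

## 4. THE STOPPING CRITERION

Suppose now that the data do not depend on $t$ and satisfy (2) with a fixed error level $\delta_0>0$. Let $\delta(\cdot)$ be a positive continuous function satisfying (10), with $\delta(0)>\delta_0$. Following [8], stop the process at

$$t(\delta_0)=\sup\{t:\ \delta(s)>\delta_0\text{ for }0\le s\le t\}.$$

Let $u_{\delta_0}$ be a solution of (3) on $[0,t(\delta_0)]$, with initial values independent of $\delta_0$.

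**Theorem 6.** Under conditions 1) and 3) of Theorem 1, $u_{\delta_0}(t(\delta_0))\to u_*$ as $\delta_0\to0$. For the problems and initial values constructed in Theorems 3 and 4, no stopping rule whose stopping times tend to infinity as $\delta_0\to0$ guarantees this convergence.

**Proof.** We have $t(\delta_0)\to\infty$, and (2) holds on $[0,t(\delta_0)]$. The uniform estimates of Theorem 1 at time $t$ use the solution only on $[0,t]$. This proves the first assertion. For the second, exact data are admissible at every error level, and the constructed trajectories converge to a point different from $u_*$. ∎

## 5. CONCLUSION

The power laws proposed in [8] satisfy $\bar\theta>4\bar\alpha+3\bar\gamma$. For them, Slater's condition can be replaced by (5) exactly when $\nu>\bar\alpha/(\bar\alpha+\bar\gamma)$. For instance, with $\bar\alpha=1/5$, $\bar\gamma=1/10$ and $\bar\theta=2$, the fourth-order method converges on $\mathcal P_\nu$ exactly for $\nu>2/3$. The first-order method with the same parameters converges exactly for $\nu>1/10$.

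More accurate data do not remove this difference. Take any $\alpha,\gamma$ as in (6), $\theta=e^{-t}$ and exact data. By Theorem 1, the first-order method converges to the normal solution of every finite-dimensional semialgebraic problem (1). By Theorem 3, every method of order $n\ge3$ satisfying (8) and (9) fails on such a problem, namely (21) with a small rational $\nu$.

The threshold also limits the speed of regularization. In the setting of Theorem 5, convergence on $\mathcal P_\nu$ forces $\bar\alpha<\nu$ for every $n\ge2$. For $n=1$, any $\bar\alpha<1$ is possible with suitable $\bar\gamma$ and $\bar\theta$.

We have not determined whether the second-order threshold is already attained in finite dimension. Nor have we determined whether the false limit in Theorem 3 attracts an open set for all admissible coefficients.
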